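# DETERMINISTIC SCENARIO GENERATION AND VOLUME APPROXIMATION ON SEMIDEFINITE REPRESENTABLE DOMAINS USING MOMENT MATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic method is given for generating scenarios from a density proportional to $e^{-V}$ on a convex body in $\mathbb R^n$. It uses neither moments nor samples of this distribution. The body and the convex Lipschitz function $V$ are assumed to have linear or semidefinite representations of size $s$. For fixed $\varepsilon$ the running time is quasi-polynomial in $n$, $s$, and a bound on the rounding and Lipschitz constants. The scenarios are obtained from a Gaussian moment matching formula of polylogarithmic degree by solving one convex program. For every convex Lipschitz integrand of size $s$, their error is at most what a change of the distribution by relative entropy $\varepsilon n$ can cause, plus $\varepsilon$ times the Lipschitz constant. The same program gives the normalizing constant within a factor $e^{\varepsilon n}$. In particular, the volume of a rational polytope given by facets, by vertices, or as a projection can be approximated within $e^{\varepsilon n}$ in deterministic quasi-polynomial time. For general convex bodies given by an oracle this takes exponential time. It is also shown that reaching the factor $\exp(n^{1-c})$ for projections, for some $c>0$, in deterministic quasi-polynomial time would prove that NEXP has no polynomial size formulas. A similar barrier holds for two-stage linear programs.

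## 1. Introduction

We study scenario generation for stochastic programs

$$\min_{x\in\mathcal X}\int_\Xi f(x,\xi)\,\mu(d\xi) \tag{1}$$

whose distribution is known only through a description of its support and density:

$$\mu(d\xi)=I^{-1}e^{-V(\xi)}d\xi\ \text{ on }\Xi,\qquad I=\int_\Xi e^{-V(\xi)}d\xi. \tag{2}$$

Here $\Xi\subset\mathbb R^n$ is a convex body and $V$ is convex. Examples are the uniform distribution on a polytope and a normal distribution conditioned on linear constraints. The task is to replace $\mu$ by finitely many scenarios $\xi_k$ with probabilities $w_k$.

**Definition 1** (moment matching formula)**.** *A* positive formula *is a probability measure with finitely many nodes. It is* interior *if its nodes lie in the domain of integration. It* matches moments up to order $d$ *of a given measure if the two agree on all polynomials of degree at most $d$.*

Mehrotra and Papp [19] generate such formulas on arbitrary domains by column generation, as an alternative to Monte Carlo sampling. Their method takes the moments of $\mu$ as input and finds its columns by sampling from $\mu$. For (2) both requirements are serious. Even $I$ is #P-hard to compute exactly, and the known efficient approximations rely on random walks. Moreover, their error bound for Lipschitz integrands, of order $K^{-1/n}$ with $K$ scenarios, becomes useful only when $K$ is exponential in $n$.

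We ask how much of (2) can be recovered without moments, randomness or exponential time. For general convex bodies, deterministic methods fail even at estimating the volume [1, 2]. The sets and functions in optimization models, however, usually have short conic descriptions.

**Definition 2** (size)**.** *A convex set in $\mathbb R^m$ has* size at most $s$ *if it equals $\{u:\ \mathcal A(u,v)\succeq0\text{ for some }v\}$, where $\mathcal A$ is an affine map into the symmetric $s\times s$ matrices. The size of a convex function $f\colon\mathbb R^m\to\mathbb R$ is that of its epigraph.*

Every projection of a polyhedron with $s$ inequalities has size at most $s$, although it may have exponentially many facets. The same holds for a finite recourse function $\xi\mapsto\min\{q^{\mathrm T}y: Wy\ge b(x,\xi)\}$ with $s-1$ rows and $b$ affine in $\xi$.

Our main contribution is an algorithm for (2) when $\Xi$ and $V$ have size at most $s$, the body lies between the balls of radii $1/R$ and $R$, and $V$ is $R$-Lipschitz. It matches moments of the standard normal distribution, which are known. It then moves the nodes to $\Xi$ by a polynomial map chosen by convex optimization. In time

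$$\exp\!\big(O(\varepsilon^{-3/2}\log^{7/2}(nsR/\varepsilon))\big) \tag{3}$$

it computes $\log I$ within $\varepsilon n$, together with one positive interior formula that has an error bound for all Lipschitz integrands of size $s$ (Theorem 7). For a truncated normal distribution that bound is $3\sqrt{\varepsilon n}$ times the Lipschitz constant. Taking $V=0$ gives a deterministic quasi-polynomial approximation scheme for $\operatorname{vol}(\Xi)^{1/n}$. To our knowledge no such scheme was known, even for polytopes given by their facets.

This accuracy is much coarser than that of randomized methods. Our second contribution gives a reason. A deterministic quasi-polynomial algorithm that gains a fixed power of $n$, for projections of polytopes or for two-stage linear programs on the cube, would prove a circuit lower bound (Theorem 13).

Section 2 reviews earlier work. Section 3 proves the property of Gaussian formulas on which the method rests. Section 4 presents the method and its analysis, and Section 5 establishes the barrier.

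## 2. Methods of deterministic integration and scenario generation

**2.1. Past work on volume computation.** Exact computation of the volume of a polytope is #P-hard [7], while randomized algorithms achieve any fixed relative error in polynomial time [8]. With a membership oracle, deterministic polynomial time algorithms err by a factor $n^{\Omega(n)}$ [1]. Approximation within $e^{\varepsilon n}$ needs exponentially many queries [2], and Dadush and Vempala [6] attain it in single exponential time.

Better deterministic results are known for special families. Barvinok and Rudelson [3] approximate the volume of a polytope in standard form within a factor exponential in the number of equations. Gamarnik and Smedira [11] treat restricted independent set polytopes. Like the oracle algorithms, ours does not read the representation of the body. It needs only an upper bound on its size.

**2.2. Transport maps.** The triangular map of Knothe [16] carries a reference measure to a target measure. El Moselhy and Marzouk [9] approximate such maps by polynomials, and Kim et al. [15] observe that this gives a convex problem for log-concave targets. We use their formulation. Our addition is a proof that polylogarithmic degree and a fixed quasi-polynomial set of nodes suffice for the accuracy stated above.

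**2.3. Moment matching and small conic programs.** Conic representations correspond to factorizations of slack functions [12], which can be rescaled to have bounded factors [4]. Lee, Raghavendra and Steurer [18] compare such factors with squares of low degree. Kothari and Lin [17] obtain exponential size bounds by factorizing after the addition of noise, and [24] derives such bounds from noise and bounded independence on the Boolean cube. Recent work [25] treats moment matching for Gaussian polynomial threshold functions. Section 3 is a Gaussian statement of the same kind. We claim no novelty for its underlying principle, and we include a full proof of the form we need.

**2.4. Formulas for the normal distribution.** Let $\gamma$ be the standard normal distribution on $\mathbb R^n$. The following construction is standard.

**Proposition 3.** *A positive formula with rational data and at most $(n+1)^d$ nodes, matching the moments of $\gamma$ up to order $d$, can be computed deterministically in time $(n+1)^{O(d)}$.*

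*Proof.* The weights and node distances of the Gauss–Hermite formula with $d+1$ nodes are at least $2^{-\mathrm{poly}(d)}$. Round the nodes to $\mathrm{poly}(d)$ bits and solve the Vandermonde system for the moments up to order $d$. The weights remain positive.

Now add one coordinate at a time. Form the product of the current formula with this univariate formula, and replace its weights by a basic feasible solution of the moment equations, as in [19, Section 4]. At most $\binom{n+d}{d}\le(n+1)^d$ nodes remain. Basic solutions have polynomial encoding length. □

## 3. Jensen's inequality for moment matching formulas

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. Expectations are denoted by $\mathbb E_\gamma$ and $\mathbb E_\nu$, and $C$ denotes absolute constants.

The Ornstein–Uhlenbeck semigroup is $P_tg(z)=\mathbb E\,g(e^{-t}z+\sqrt{1-e^{-2t}}\,y)$, where $y\sim\gamma$. It is self-adjoint, contracts every $L^p(\gamma)$, and multiplies Hermite polynomials of degree $k$ by $e^{-kt}$. Let $\Pi_D$ be the orthogonal projection onto polynomials of degree at most $D$. Both operators act entrywise on vectors and matrices.

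The first lemma follows the heat smoothing arguments of [10, 20].

**Lemma 4.** *For $g\in L^4(\gamma)$, $0<t\le1$ and an integer $k\ge0$, there is a polynomial $q$ of degree at most $k$ with*
$$\|P_tg-q\|_4\le e^{-k(t/6)^{3/2}}\|g\|_4 .$$

*Proof.* By density assume that $g$ is a polynomial with $\|g\|_4=1$. Then $P_\zeta g=e^{-\zeta N}g$ is defined for complex $\zeta$, where $N=-\Delta+z\cdot\nabla$. For a complex polynomial $u$, integration by parts gives
$$\mathbb E_\gamma\big[(Nu)\,\bar u|u|^2\big]=\mathbb E_\gamma\big[2|u|^2|\nabla u|^2+\bar u^2\,\nabla u\cdot\nabla u\big].$$
After multiplication by $e^{i\theta}$ with $|\theta|\le\pi/3$, this has nonnegative real part. Hence $\|P_\zeta g\|_4$ is nonincreasing along each ray of the sector $|\arg\zeta|\le\pi/3$, and is at most 1 there.

Let $\chi$ have norm 1 in $L^{4/3}(\gamma)$ and annihilate the polynomials of degree at most $k$. Then $\Phi(\zeta)=\mathbb E_\gamma[\chi P_\zeta g]$ is a polynomial in $e^{-\zeta}$ divisible by $e^{-k\zeta}$, and $|\Phi|\le1$ on the sector. The sector contains the segment from $2-i\pi$ to $2+i\pi$. The maximum principle in the variable $e^{-\zeta}$ therefore gives $|\Phi(\zeta)|\le e^{-k(\operatorname{Re}\zeta-2)}$ for $\operatorname{Re}\zeta\ge2$. In particular $|\Phi|\le e^{-k}$ on the arc $|\zeta|=6$ of the sector.

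Thus $\Phi(\zeta)\exp(k(\zeta/6)^{3/2})$ has modulus at most 1 on this arc and on the two bounding rays, and hence at $\zeta=t$. The Hahn–Banach theorem completes the proof. □

**Lemma 5.** *Let $0<t\le1$ and $0<\delta\le1/2$. Let $Y\in L^2(\gamma)$ take values in the positive semidefinite $s\times s$ matrices. There is a matrix polynomial $Q$, positive semidefinite at every point and of degree at most $Ct^{-3/2}\log^{5/2}(s/\delta)$, with $\|P_tY-Q\|_2\le\delta\|Y\|_2$.*

*Proof.* We use an inequality of Powers–Størmer type [21]:
$$|(A^{1/2}-B^{1/2})^2|\le|A-B|\qquad(A,B\succeq0). \tag{4}$$
To verify it, put $X=A^{1/2}-B^{1/2}$ and $S=A^{1/2}+B^{1/2}\succeq\pm X$. Then $A-B=(XS+SX)/2$. A unit eigenvector $v$ of $X$ with eigenvalue $\lambda$ therefore satisfies $|v^{\mathrm T}(A-B)v|\ge\lambda^2$. Square and sum over an eigenbasis.

Assume $\|Y\|_2=1$. Let $j=\lceil\log_2(2/\delta)\rceil$, $b=t/(3j)$ and $Y_0=Y$. For $i=1,\dots,j$ define
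$$A_i=P_{2b}Y_{i-1},\qquad H_i=A_i^{1/2},\qquad G_i=P_bH_i,\qquad Y_i=P_bA_i-G_i^2 .$$
Let $z,z'$ be standard normal vectors with correlation $e^{-b}$. Since $Y_i(z)$ is the conditional variance of $H_i(z')$,
$$0\preceq Y_i(z)\preceq\mathbb E\big[(H_i(z')-H_i(z))^2\mid z\big].$$
By (4) and the Hermite expansion,
$$\|Y_i\|_2^2\le\mathbb E|A_i(z')-A_i(z)|^2\le2\sup_{k\ge0}\big(bk\,e^{-4bk}\big)\|Y_{i-1}\|_2^2\le\tfrac14\|Y_{i-1}\|_2^2 .$$
Hence $\|Y_i\|_2\le2^{-i}$. Iterating $P_{3b}Y_{i-1}=G_i^2+Y_i$ gives
$$P_tY=\sum_{i=1}^jP_{3b(j-i)}(G_i^2)+Y_j .$$

The square of any entry of $H_i$ is at most $|A_i|$, so that entry has $L^4$ norm at most $2^{-(i-1)/2}$. Put $\omega=\delta/(12s^2)$ and $k=\lceil(6/b)^{3/2}\log(1/\omega)\rceil$. Applied entrywise, Lemma 4 gives symmetric matrix polynomials $q_i$ of degree at most $k$ with
$$\|G_i-q_i\|_4\le\omega s\,2^{-(i-1)/2},\qquad \|G_i\|_4\le s\,2^{-(i-1)/2}.$$
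Hölder's inequality yields $\|G_i^2-q_i^2\|_2\le3\omega s^22^{-(i-1)}$. The polynomial $Q=\sum_iP_{3b(j-i)}(q_i^2)$ is positive semidefinite and has degree at most $2k$. Its error is at most $6\omega s^2+2^{-j}\le\delta$. □

The next theorem says that, for convex functions of small size, $\Pi_DP_t$ acts like a conditional expectation between $\gamma$ and a moment matching formula, in both directions.

**Theorem 6.** *Let $0<t\le1$, $0<\delta\le1/2$ and $D\ge C t^{-3/2}\log^{5/2}(s/\delta)$. Let $\nu$ be a positive formula matching the moments of $\gamma$ up to order $2D$, and put $U=\Pi_DP_t$. Let $f\colon\mathbb R^m\to\mathbb R$ be convex, $L$-Lipschitz and of size at most $s$.*

*(a) For every $X\in L^2(\gamma;\mathbb R^m)$,*
$$\mathbb E_\nu f(UX)\le\mathbb E_\gamma f(X)+\delta L\|X\|_2.$$

*(b) For every polynomial map $X$ of degree at most $D$,*
$$\mathbb E_\gamma f(P_tX)\le\mathbb E_\nu f(X)+\delta L\|X\|_2.$$

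*Proof.* By scaling assume $L=\|X\|_2=1$. Let $r=6/\delta$. Take a finite $(1/r)$-net of the ball of radius $r$, and choose a supporting affine function $\ell$ of $f$ at each of its points. If $\ell$ supports $f$ at $u_0$, then $f(u)-\ell(u)\le2|u-u_0|$. Consequently
$$0\le f(u)-\ell(u)\le2(|u|+r),\qquad f(u)-\max_\ell\ell(u)\le(|u|^2+2)/r. \tag{5}$$

*Factorization* (cf. [4, 12]). Let $\mathcal A(u,\tau,v)\succeq0$ represent the epigraph of $f$. Restrict the variables to the affine hull of the feasible set, and restrict the matrices to their range at a relative interior point. The system is then strictly feasible. The minimum of $\tau-\ell(u)$ over it is zero, so conic duality writes this function as $\langle\mathcal A,B_\ell\rangle$ with $B_\ell\succeq0$. Choosing a feasible point above each $(u,f(u))$, we obtain $A(u)\succeq0$ with
$$f(u)-\ell(u)=\langle A(u),B_\ell\rangle. \tag{6}$$

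Restrict further to the sum of the ranges of the $B_\ell$. Let $\bar B$ maximize the determinant over their convex hull. Optimality gives $\operatorname{tr}(\bar B^{-1}B_\ell)\le s$. Replace $B_\ell$ by $\bar B^{-1/2}B_\ell\bar B^{-1/2}$ and $A(u)$ by $\bar B^{1/2}A(u)\bar B^{1/2}$. This preserves (6), and the new $\operatorname{tr}A(u)$ is an average of the numbers $f(u)-\ell(u)$. Thus
$$|B_\ell|\le s,\qquad|A(u)|\le2(|u|+r).$$

Apply Lemma 5 with accuracy $\delta'=\delta/(8sr)$. For every square integrable $Y\succeq0$ it gives $UY=Q+E$, where $Q\succeq0$ everywhere and $E=\Pi_D(P_tY-Q)$. Because $\nu$ matches moments up to order $2D$,
$$\|E\|_{L^2(\nu)}=\|E\|_2\le\delta'\|Y\|_2. \tag{7}$$

*Part (a).* By continuity we may assume that $X$ takes finitely many values. Put $u=X(z)$ in (6) and apply $U$. With $E$ corresponding to $Y=A(X)$, we get
$$U[f(X)]-\ell(UX)\ge-s|E|$$
at every point and for every $\ell$. By (5),
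$$f(UX)\le U[f(X)]+s|E|+(|UX|^2+2)/r .$$
Integrate with respect to $\nu$. The first term on the right gives $\mathbb E_\gamma f(X)$. Since $\|A(X)\|_2\le4r$, the others contribute at most $4sr\delta'+3/r=\delta$.

*Part (b).* For each $z$ let $\ell_z(u)=a(z)\cdot u+c(z)$ be the first of the finitely many $\ell$ that maximizes $\ell(P_tX(z))$. Fix $u$, substitute $\ell_z$ in (6), and apply $U$ in the variable $z$. With $E$ corresponding to $Y(z)=B_{\ell_z}$,
$$f(u)\ge Ua(z)\cdot u+Uc(z)-2(|u|+r)|E(z)|$$
for all $u$ and $z$. Put $u=X(z)$ and integrate with respect to $\nu$. By (7), the last term costs at most $4rs\delta'=\delta/2$. Moment matching, self-adjointness and (5) give
$$\mathbb E_\nu[Ua\cdot X+Uc]=\mathbb E_\gamma[a\cdot P_tX+c]\ge\mathbb E_\gamma f(P_tX)-\delta/2.\qquad\square$$

## 4. A transport approach to scenario generation

Let $\mathbb B$ be the Euclidean unit ball. We assume a membership oracle for $\Xi$ and an oracle that evaluates $V$ to any requested precision. For convenience $1/\varepsilon$ is an integer, at least 2.

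**Theorem 7** (main theorem)**.** *Let $s,R$ be positive integers. Let $\Xi\subset\mathbb R^n$ be a convex body of size at most $s$ with $R^{-1}\mathbb B\subseteq\Xi\subseteq R\mathbb B$. Let $V\colon\mathbb R^n\to\mathbb R$ be convex, $R$-Lipschitz and of size at most $s$, with $V(0)=0$. Define $\mu$ and $I$ by (2). Given $n,s,R,\varepsilon$ and the two oracles, a deterministic algorithm computes the following in time (3).*

*(i) A number within $\varepsilon n$ of $\log I$.*

*(ii) A positive interior formula $(\xi_k,w_k)$ such that, for every convex 1-Lipschitz $f\colon\mathbb R^n\to\mathbb R$ of size at most $s$ and every $\lambda\in\mathbb R$,*
$$\lambda\sum_kw_kf(\xi_k)\le\log\int e^{\lambda f}d\mu+\varepsilon n+\varepsilon|\lambda|. \tag{8}$$

By the duality between relative entropy and exponential moments, (8) has the following meaning. The scenario average is within $\varepsilon$ of the interval of values $\int f\,d\mu'$, where $\mu'$ ranges over distributions of relative entropy at most $\varepsilon n$ with respect to $\mu$.

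**4.1. The optimization model.** A map $T\colon\mathbb R^n\to\mathbb R^n$ is *triangular* if $T_i$ depends only on $z_1,\dots,z_i$. The operators $P_t$ and $\Pi_D$ preserve this property. Write $\partial T=(\partial_1T_1,\dots,\partial_nT_n)$. Let $\varphi$ be the density of $\gamma$, let $h=\frac n2\log(2\pi e)$ be its entropy, and put
$$J^*=h-\log I .$$

The Knothe map $T^*$ from $\gamma$ to $\mu$ is obtained by matching conditional distribution functions one coordinate at a time. The conditional densities of $\mu$ are log-concave, and hence positive and continuous inside their supports. So $T_i^*$ is continuously differentiable in $z_i$, with positive derivative. The identity $I^{-1}e^{-V(T^*)}\prod_i\partial_iT^*_i=\varphi$ gives
$$\mathbb E_\gamma\Big[V(T^*)-\sum_i\log\partial_iT_i^*\Big]=J^*. \tag{9}$$
Also $|T^*|\le R$. Integration by parts gives $\mathbb E_\gamma\partial_iT^*_i=\mathbb E_\gamma[z_iT^*_i]\le R$, as well as the commutation rule $\partial P_tT^*=e^{-t}P_t\partial T^*$.

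To apply Theorem 6, we replace the domain constraint and the logarithm by Lipschitz functions of small size. Set
$$t=\frac\varepsilon{20},\qquad M=\frac{4\,(n+(R+n)R)}t,\qquad\eta=\frac1{2MR}.$$
Define the penalty
$$g(x)=\min\{\tau\ge0:x\in(1+\tau)\Xi\}.$$
It is convex and $R$-Lipschitz. Homogenizing the representation of $\Xi$ shows that it has size at most $s+1$.

Let $u_j=\eta(1+t)^j$, and let $m$ be the least index with $u_m\ge R/t$. Define
$$\psi(u)=\max\Big\{-\log u_m,\ \max_{0\le j\le m}\big(1-\log u_j-u/u_j\big)\Big\}.$$
This function is convex, nonincreasing, $(1/\eta)$-Lipschitz and of size at most $m+2$.

**Lemma 8.** *The function $\psi$ satisfies:*

*(a) $\psi(u)\le-\log u+tu/R$ for $u>0$;*

*(b) $\psi(u)\ge-\log\max(u,\eta)+(\eta-u)_+/\eta-t$ for all $u$;*

*(c) $\psi(e^{-t}u)\le\psi(u)+2t$ for all $u$.*

*Proof.* The nonconstant pieces are tangents of $-\log u$, and $-\log u_m\le-\log u+u/u_m$. This proves (a). For (b), use the tangent at $u_0$ if $u\le\eta$, the tangent at $u_j$ if $u_j\le u\le u_{j+1}$, and the constant piece if $u\ge u_m$.

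Part (c) follows from monotonicity when $u\le0$. The tangent at $u_j$ is active only at points $v\le(1+t)u_j$, so $|\psi'(v)|\le2/v$ for almost every $v>0$. Integrating from $e^{-t}u$ to $u$ proves the remaining case. □

Now put
$$F(x,u)=V(x)+Mg(x)+\sum_{i=1}^n\psi(u_i),$$
where in this formula $u_i$ denotes the $i$th coordinate of $u\in\mathbb R^n$. The function $F$ is Lipschitz with constant $L_1=2n/\eta$, and it has size at most $s_1=2s+n(m+2)+2$. Set
$$R_1=2R/t,\qquad\delta=t/(L_1R_1),\qquad D=\lceil Ct^{-3/2}\log^{5/2}(s_1/\delta)\rceil,$$
with $C$ large enough for Theorem 6 and for $e^{-Dt}\le\delta$.

Let $\nu=(z_k,w_k)$ be the formula of Proposition 3 with $d=2D$, and write
$$J(T)=\mathbb E_\gamma F(T,\partial T),\qquad J_\nu(T)=\sum_kw_kF\big(T(z_k),\partial T(z_k)\big).$$
Our model is
$$\min\big\{J_\nu(T):\ T\text{ a triangular polynomial map},\ \deg T\le D,\ \|(T,\partial T)\|_2\le R_1\big\}. \tag{10}$$
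This is a convex program in the Hermite coefficients of $T$, and its feasible set is an ellipsoid.

**Algorithm 1: Scenario generation by transporting a Gaussian formula**

1. Generate $\nu=(z_k,w_k)$.
2. Find a feasible $T$ for (10) whose value is within $t$ of the optimum.
3. Return $h-J_\nu(T)$, computed within $t$, as the estimate of $\log I$.
4. Put $x_k=(P_{2t}T)(z_k)$. Return, with weight $w_k$, a rational point $\xi_k\in\Xi$ within distance $t$ of $x_k/(1+g(x_k))$.

**4.2. Analysis of the algorithm.** A polynomial map need not be injective or take values in $\Xi$. The first lemma shows that the penalties account for both defects.

**Lemma 9.** *For every triangular polynomial map $S$, every 1-Lipschitz function $f$ and every $|\lambda|\le n$,*
$$\mathbb E_\gamma\Big[\lambda f(S)+\frac M2g(S)\Big]\le J(S)-J^*+\log\int e^{\lambda f}d\mu+2tn .$$

*Proof.* Let $G_0=V-\lambda f$ and $G=G_0+Mg/2$. These functions are Lipschitz with constants $R+n$ and $1/(2\eta)$, respectively. Define
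$$\tilde S_i(z)=S_i(z)+\int_0^{z_i}\big(\eta-\partial_iS_i(z_1,\dots,z_{i-1},v)\big)_+dv .$$
Then $\partial_i\tilde S_i=\max(\partial_iS_i,\eta)$, so $\tilde S$ is a triangular bijection of $\mathbb R^n$.

The standard normal tail beyond $|v|$ is at most twice the density at $v$. By Fubini's theorem, therefore, $\mathbb E_\gamma|\tilde S_i-S_i|\le2\,\mathbb E_\gamma(\eta-\partial_iS_i)_+$. Hence
$$\mathbb E_\gamma G(\tilde S)\le\mathbb E_\gamma G(S)+\frac1\eta\sum_i\mathbb E_\gamma(\eta-\partial_iS_i)_+ .$$
Changing variables one coordinate at a time and applying Jensen's inequality gives
$$\log\int_{\mathbb R^n}e^{-G}=\log\mathbb E_\gamma\frac{e^{-G(\tilde S)}\prod_i\partial_i\tilde S_i}{\varphi}\ge h-\mathbb E_\gamma G(\tilde S)+\sum_i\mathbb E_\gamma\log\partial_i\tilde S_i .$$
Combining these two bounds with Lemma 8(b),
$$\mathbb E_\gamma\Big[G(S)+\sum_i\psi(\partial_iS_i)\Big]\ge h-\log\int_{\mathbb R^n}e^{-G}-tn. \tag{11}$$

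For $x\in\Xi$ and $\tau\ge0$ we have $G_0((1+\tau)x)\ge G_0(x)-\tau(R+n)R$. Moreover $(1+\tau)^n\le e^{\tau n}$ and $n+(R+n)R=tM/4$. Thus
$$\int_{\mathbb R^n}e^{-G}=\int_0^\infty\frac M2e^{-M\tau/2}\int_{(1+\tau)\Xi}e^{-G_0}\,dx\,d\tau\le\frac1{1-t/2}\int_\Xi e^{-G_0}\le e^tI\int e^{\lambda f}d\mu .$$
The left-hand side of (11) equals $J(S)-\mathbb E_\gamma[\lambda f(S)+Mg(S)/2]$, and the claim follows. □

**Lemma 10.** *The optimal value of (10) is at most $J^*+5tn$.*

*Proof.* Put $T'=P_tT^*$ and $T''=UT'$, where $U=\Pi_DP_t$. The Hermite expansion gives $\|T'\|_2\le R$ and
$$\|\partial T'\|_2^2\le\sup_{k\ge0}\big(ke^{-2kt}\big)R^2\le R^2/t.$$
The same bounds hold for $T''$, so $T''$ is feasible.

Let
$$X=(T',e^{-t}\partial T')=P_t(T^*,e^{-2t}\partial T^*).$$
Since $\partial T''=e^{-t}\Pi_{D-1}P_t\partial T'$, the maps $(T'',\partial T'')$ and $UX$ differ only in Hermite degree $D$. Their difference has norm at most $e^{-Dt}R_1\le\delta R_1$ in $L^2(\gamma)$, and hence in $L^2(\nu)$.

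Theorem 6(a), followed by Jensen's inequality for $P_t$, now gives
$$J_\nu(T'')\le\mathbb E_\gamma F(X)+2\delta L_1R_1\le\mathbb E_\gamma F(T^*,e^{-2t}\partial T^*)+2t .$$
We have $g(T^*)=0$. By Lemma 8(a), equation (9) and the bound $\mathbb E_\gamma\partial_iT_i^*\le R$, the last expectation is at most $J^*+3tn$. □

*Proof of Theorem 7.* Let $T$ be the computed map. By Lemma 10,
$$J_\nu(T)\le J^*+6tn. \tag{12}$$
For $a=1,2,3$ put $S^{(a)}=P_{at}T$, so that $\partial S^{(a)}=e^{-at}P_{at}\partial T$. Apply Lemma 8(c), then Jensen's inequality, and then Theorem 6(b) with $X=(T,\partial T)$. This gives
$$J(S^{(a)})\le\mathbb E_\gamma F\big(P_t(T,\partial T)\big)+6tn\le J_\nu(T)+7tn. \tag{13}$$

*The normalizing constant.* Lemma 9 with $\lambda=0$ shows that $J(S^{(1)})\ge J^*-2tn$. Together with (12) and (13), this yields
$$J^*-9tn\le J_\nu(T)\le J^*+6tn.$$
Since $\log I=h-J^*$, the estimate in step 3 has error at most $10tn$. This proves (i).

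*The scenarios.* By (12), (13) and Lemma 9, for $|\lambda|\le n$ and $a=1,2,3$,
$$\mathbb E_\gamma\Big[\lambda f(S^{(a)})+\frac M2g(S^{(a)})\Big]\le\log\int e^{\lambda f}d\mu+15tn. \tag{14}$$
We have $x_k=S^{(2)}(z_k)$. Theorem 6(a) with $X=S^{(1)}$ and Theorem 6(b) with $X=S^{(2)}$ give
$$\mathbb E_\gamma f(S^{(3)})-t\le\sum_kw_kf(x_k)\le\mathbb E_\gamma f(S^{(1)})+t. \tag{15}$$

Applying Theorem 6(a) to $g$, and using (14) with $\lambda=0$, we also get
$$\sum_kw_kg(x_k)\le30tn/M+\delta RR_1\le2t/R .$$
Since $|x_k-\xi_k|\le Rg(x_k)+t$, it follows that $\sum_kw_k|x_k-\xi_k|\le3t$.

Combine this with (14) and (15), taking $a=1$ if $\lambda\ge0$ and $a=3$ otherwise. For $|\lambda|\le n$ we obtain
$$\lambda\sum_kw_kf(\xi_k)\le\log\int e^{\lambda f}d\mu+15tn+4t|\lambda| .$$
For $|\lambda|>n$, multiply the inequality at $n\operatorname{sign}\lambda$ by $|\lambda|/n$. The logarithmic moment generating function is convex and vanishes at zero. The resulting right-hand side is therefore at most $\log\int e^{\lambda f}d\mu+19t|\lambda|$. This proves (8).

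*Running time.* Both $s_1$ and $1/\delta$ are polynomial in $nsR/\varepsilon$, so $D=O(\varepsilon^{-3/2}\log^{5/2}(nsR/\varepsilon))$. Step 1 takes time $(n+1)^{O(D)}$. The same bound holds for the number of variables in (10) and for the encoding length of its data.

The function $g$ can be evaluated by bisection with the membership oracle. Step 2 thus minimizes a convex function given by an oracle over an explicit ellipsoid, which takes oracle-polynomial time [13, Section 4.3]. In step 4 it suffices to shrink slightly toward the origin and round, because $R^{-1}\mathbb B\subseteq\Xi$. The total time is $(n+1)^{O(D)}$, which is bounded by (3). □

**4.3. Volumes and truncated normal distributions.**

**Corollary 11.** *Let $\Xi\subset\mathbb R^n$ be a convex body given by a membership oracle, an inscribed ball, a circumscribed ball, and an upper bound $s$ on its size. Its volume can be approximated within a factor $e^{\varepsilon n}$ deterministically, in time*
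$$\exp\!\big(O(\varepsilon^{-3/2}\log^{7/2}(ns/\varepsilon))\big)$$
*times a polynomial in the input length. In particular, for fixed $\varepsilon$ the time is quasi-polynomial for full-dimensional rational polytopes given by facets, by vertices, or as projections of polyhedra.*

*Proof.* Ellipsoidal rounding [13, Section 4.6] finds, in oracle-polynomial time, an affine image of $\Xi$ lying between $\mathbb B$ and $O(n^2)\mathbb B$. Invertible affine maps preserve size and multiply volume by a known factor. Apply Theorem 7(i) with $V=0$. For the listed polytopes, linear programming supplies the oracle and the balls, and the size is linear in the input length. □

**Corollary 12.** *Let $\Xi$ be as in Theorem 7, with $s\ge2n+3$, and let $\mu$ be $\gamma$ conditioned on $\Xi$. Suppose that every $f(x,\cdot)$ in (1) is convex and $L$-Lipschitz on $\mathbb R^n$ and has size at most $s$. Then Algorithm 1 produces a formula, independent of $f$, with*
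$$\sup_{x\in\mathcal X}\Big|\sum_kw_kf(x,\xi_k)-\int f(x,\xi)\,\mu(d\xi)\Big|\le3L\sqrt{\varepsilon n}.$$

*Proof.* Take $V(\xi)=\min_y\{|y|^2/2+R|\xi-y|\}$. This function is $R$-Lipschitz, has size at most $2n+3$, and equals $|\xi|^2/2$ on $\Xi$.

By Caffarelli's theorem [5], $\mu$ is the image of $\gamma$ under a 1-Lipschitz map. Gaussian concentration then gives $\log\int e^{\lambda f}d\mu\le\lambda\int f\,d\mu+\lambda^2/2$ for 1-Lipschitz $f$. Taking $\lambda=\pm\sqrt{2\varepsilon n}$ in (8) bounds the error by $L(\sqrt{2\varepsilon n}+\varepsilon)$. □

## 5. The limits of deterministic scenario generation

The bound (3) remains quasi-polynomial when $1/\varepsilon$ is polylogarithmic. We now show what a polynomial gain in accuracy would imply. Call a running time *subexponential* if it is $O(2^{b^\kappa})$ for every $\kappa>0$, where $b$ is the input length.

**Theorem 13.** *Suppose that, for some $c\in(0,1/2)$, a deterministic subexponential time algorithm solves one of the following problems.*

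*(a) Given $L$ and a rational linear program whose right-hand side is affine in $\xi\in\mathbb R^n$, and whose optimal value $f(\xi)$ is finite and $L$-Lipschitz, approximate the mean of $f$ on $[-1,1]^n$ within $Ln^{1/2-c}$.*

*(b) Given a full-dimensional polytope in $\mathbb R^n$ as a projection of a rational polyhedron, approximate its volume within a factor $\exp(n^{1-c})$.*

*Then some language in NEXP has no Boolean formulas of polynomial size.*

Part (a) covers every deterministic scenario generator for these programs that achieves error $\theta L$ in time polynomial in the input length and $1/\theta$. This includes generators that inspect the program. The proof hides a Boolean formula in a convex recourse function.

**Lemma 14.** *Let $\Phi$ be a formula with binary AND and OR gates and $\ell$ leaves, which are literals in $m\le\ell$ variables. Let $p$ be its acceptance probability on uniform inputs, and put $L=20m\ell$. In polynomial time one can construct a rational number $\beta$ and a linear program as in Theorem 13(a), with parameter $\xi\in\mathbb R^m$, whose value $f$ is $L$-Lipschitz. On $[-1,1]^m$ it satisfies $0\le f<L$, and its mean $\bar f$ there satisfies $|\bar f-\beta-p|\le1/20$.*

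*Proof.* Put $\alpha=1/(20m)$ and
$$\rho(u)=\frac12+\frac{|u+\alpha|-|u-\alpha|}{4\alpha},\qquad\sigma(u)=\frac{|u+\alpha|+|u-\alpha|}{4\alpha}.$$
The function $\rho$ equals 0 for $u\le-\alpha$ and 1 for $u\ge\alpha$. It is not convex. However, $\sigma$, $\sigma+\rho$ and $\sigma+1-\rho$ are convex and piecewise linear.

Assign the value $\rho(\xi_i)$ to the $i$th variable and $1-\rho(\xi_i)$ to its negation. Evaluate OR as $\max(a,b)$ and AND as $\max(a+b-1,0)$. Each subformula $G$ receives a value $v_G(\xi)\in[0,1]$. Let $H_G$ be the sum of $\sigma(\xi_i)$ over its leaves, and put $f_G=v_G+H_G$. Then
$$f_{G\vee G'}=\max(f_G+H_{G'},\ H_G+f_{G'}),$$
$$f_{G\wedge G'}=\max(f_G+f_{G'}-1,\ H_G+H_{G'}).$$
These recursions use only sums, maxima and constants. Introducing epigraph variables for all $f_G$ and $H_G$ therefore gives a linear program with $O(\ell)$ rows and value $f=f_\Phi$.

Each leaf contributes at most $1/(2\alpha)$ to the Lipschitz constant of each of $v_\Phi$ and $H_\Phi$. So $f$ is $L$-Lipschitz. On the cube, $0\le f\le1+L/2<L$. The mean of $H_\Phi$ is $\beta=\ell(1+\alpha^2)/(4\alpha)$. Finally, $v_\Phi$ equals the value of $\Phi$ at the sign pattern of $\xi$ unless some $|\xi_i|<\alpha$. That event has probability at most $1/20$. □

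*Proof of Theorem 13.* We first show that either algorithm approximates $\bar f$ within $1/20$ in subexponential time.

In case (a), apply the algorithm to the sum of $N$ copies of $f$ on disjoint variables, with $N$ a perfect square. The sum is $L\sqrt N$-Lipschitz in dimension $mN$. Dividing the answer by $N$ estimates $\bar f$ within $L\sqrt m\,N^{-c}$.

In case (b), the polytope
$$\{(\xi,\tau):\ \xi\in[-1,1]^m,\ f(\xi)\le\tau\le L\}$$
has volume $2^m(L-\bar f)$. Apply the algorithm to its $N$-fold product and take the $N$th root. This estimates $L-\bar f$ within a factor $\exp((m+1)N^{-c})$.

In both cases $N=\mathrm{poly}(\ell)$ suffices. Hence the acceptance probability of a formula can be approximated within $1/10$ in deterministic subexponential time.

The rest is a known argument, which we include for completeness; the gate guessing step follows [22]. Suppose NEXP has polynomial size formulas. Impagliazzo, Kabanets and Wigderson [14] proved that $\mathrm{NEXP}\subseteq\mathrm{P/poly}$ implies $\mathrm{NEXP}=\mathrm{MA}$.

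Given an input to an MA protocol, guess the prover's message and form the verifier's circuit, whose input is the random string. Circuit evaluation is in P, so by assumption every gate of this circuit is computed by a polynomial size formula. Guess these formulas. Let $\Phi$ assert that they satisfy all gate relations and that the output is 1.

For every guess, $\Phi$ accepts only strings that the verifier accepts. For a correct guess it accepts exactly those strings. Approximating its acceptance probability within $1/10$ therefore separates completeness $2/3$ from soundness $1/3$. Thus $\mathrm{NEXP}\subseteq\mathrm{NTIME}(2^n)$, contrary to the nondeterministic time hierarchy theorem [23]. □

## 6. Conclusion

A single Gaussian moment matching formula of polylogarithmic degree serves as a reusable starting point for all distributions covered by Theorem 7. Optimizing a transport map on its nodes replaces both the moment computation and the sampling that column generation requires. It also shows that the exponential lower bound for deterministic volume approximation within $e^{\varepsilon n}$ fails for bodies with polynomial size semidefinite representations.

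The results are theoretical. The exponent in (3) is too large for the method to compete with sampling, and we report no computations. Theorem 13 identifies an obstacle to proving higher accuracy, but does not show that higher accuracy is impossible.

We leave two questions open. The first is whether polynomial time can be achieved for fixed $\varepsilon$. The second concerns polytopes given by their facets. The reduction in Theorem 13(b) uses projections, so it gives no obstacle to much more accurate deterministic methods for that class.
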